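\documentclass[a4paper]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sph}{\mathbb{S}^{n-1}}

\title{\textbf{\Large A Scalar Proof for Imaginary Zeroth-Order Optimization}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A strongly convex analytic function of $n$ variables can be minimized from one noisy complex function value per iteration. Jongeneel showed that after $K$ iterations the expected error is $\widetilde O(n^2K^{-2/3})$. We give a short, self-contained proof with explicit constants. Each step takes place along a line, and we keep the analysis on that line: it consists of a Taylor expansion in one variable, a completed square and a telescoping sum. No smoothed objective is introduced, and the mean of the gradient estimator is never computed. The same inequality covers the quadratic, online and unconstrained cases. We also correct an exponent in the original statement, and show that the unconstrained case needs a uniformity assumption.
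\end{abstract}

{\footnotesize
\noindent\textbf{\textit{Keywords}}---zeroth-order optimization, complex-step derivative, stochastic approximation.\\
\textbf{\textit{AMS Subject Classification (2020)}}---65D25, 65K05, 90C56.}

\section{Introduction}
``\textit{[I]t is an error to believe that rigor in the proof is the enemy of simplicity.}''---D. Hilbert\footnote{\textit{Mathematical problems}, Bull. Amer. Math. Soc. 8 (1902).}

\medskip\noindent
One value of an analytic function, taken just off the real axis, reveals a derivative without any subtraction \cite{LM67,ST98}. Jongeneel, Yue and Kuhn \cite{JYK24} built a randomized optimization method on this fact, and Jongeneel \cite{Jon22} analyzed it under noise. This note gives a simpler proof of the main convergence theorem of the latter work, \cite[Theorem~4.1]{Jon22}.

The problem is
\[
\operatorname*{minimize}_{x\in\X}\quad f(x),
\]
where $\X$ is a non-empty closed convex subset of an open set $\D\subseteq\R^n$. The minimizer is denoted by $x^\star$. Two assumptions are in force throughout.

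\begin{assumption}[Objective]\label{ass:f}
The function $f:\D\to\R$ extends holomorphically to $\D+i(-\bar\delta,\bar\delta)^n$ for some $\bar\delta\in(0,1)$. It is $\tau$-strongly convex for some $\tau>0$, that is,
\begin{equation}\label{eq:sc}
f(x')-f(x)\le\langle\nabla f(x'),x'-x\rangle-\tfrac{\tau}{2}\|x'-x\|^2\quad\forall x,x'\in\D.
\end{equation}
\end{assumption}

\begin{assumption}[Oracle]\label{ass:oracle}
At the iterate $x_k$, the oracle returns $\Im f(x_k+i\delta_ku_k)+\xi_k$, where $\E[\xi_k^2]\le\sigma_\xi$. The direction $u_k$ is uniform on the unit sphere and independent of $(x_k,\xi_k)$.
\end{assumption}

This is the setting of \cite{Jon22}, except that the noise need not have mean zero.

\subsection{Related work}
The rate $K^{-2/3}$ for strongly convex functions with three derivatives goes back to Polyak and Tsybakov \cite{PT90}. Non-asymptotic proofs usually establish two estimates for a vector-valued gradient estimator, one on its bias and one on its second moment, and insert them into the analysis of stochastic gradient descent.

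The only proof we know for the noisy complex oracle, that of \cite{Jon22}, has this form. It averages $f$ over an imaginary ball. It then identifies the mean of the estimator with the gradient of this average, by the divergence theorem and the Cauchy--Riemann equations. This identity and the two estimates come from \cite{JYK24}, and the remainder follows Akhavan, Pontil and Tsybakov \cite{APT20}.

For real oracles, the most direct arguments we know are those of \cite{APT20} and of Novitskii and Gasnikov \cite{NG22}. Both bound the bias by a Taylor expansion. For the second moment, the former appeals to an additional smoothness condition and the latter to concentration on the sphere. The sharper analysis in \cite{ACPT24} uses a smoothed surrogate and a Poincar\'e inequality, and the recent upper bound in \cite{Z26} also rests on spherical smoothing. These works treat general orders of smoothness, which we do not.

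Our ingredients have been used before. Lemma~\ref{lem:step} is the classical complex-step expansion \cite{ST98}. Dvurechensky, Gorbunov and Gasnikov \cite{DGG21} view zeroth-order information as an inexact directional derivative, as we do. The telescoping sum is that of Hazan, Agarwal and Kale \cite{HAK07}. Half of the strong convexity is spent on the systematic error, as in \cite{APT20}, and isotropy saves a factor $n$ in that term, as in \cite{NG22}, which is the argument closest to ours.

\paragraph*{Contribution}
The simplification is to reverse the usual order. Instead of averaging the estimator to compare it with the gradient, we express strong convexity in terms of the sampled direction. The directional derivative then cancels, and the Taylor remainder is absorbed by completing a square in one real variable, for each sample separately. This removes the smoothed function, the divergence theorem and the bias estimate. The second moment takes one line, from the same Taylor expansion.

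The complete proof consists of Lemma~\ref{lem:step}, Lemma~\ref{lem:one} and the summation under Theorem~\ref{thm:main}. The algorithm, its parameters and the averaging are those of \cite{Jon22}. Remark~\ref{rem:printed} explains the one difference in the statement, a corrected exponent of $\delta$. The later results are not needed for the main theorem. They give short proofs of the other theorems in \cite[Section~4]{Jon22}.

\paragraph*{Structure}
Section~\ref{sec:dir} describes what one query measures. Section~\ref{sec:opt} derives the rates, and Section~\ref{sec:disc} discusses the scope of the proof. The appendix contains a counterexample for unbounded domains.

\paragraph*{Notation}
We write $\Im$ for the imaginary part, $\|\cdot\|$ for the Euclidean norm, $\Sph$ for the unit sphere and $\Pi_\X$ for the projection onto $\X$. A number $\kappa\in(0,1)$ is fixed. The smoothing parameters $\delta$ and $\delta_k$ are deterministic and lie in $(0,\kappa\bar\delta]$.

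\section{Imaginary directional derivatives}\label{sec:dir}

The accuracy of a query is governed by the constant
\[
M=\tfrac16\sup\big\{|\partial_t^3\,\Im f(x+itu)|\;:\;x\in\X,\ u\in\Sph,\ 0\le t\le\kappa\bar\delta\big\}.
\]
By continuity, $M$ is finite when $\X$ is compact. It is zero when $f$ is quadratic.

\begin{lemma}[Complex step]\label{lem:step}
For all $x\in\X$, $u\in\Sph$ and $\delta\in(0,\kappa\bar\delta]$,
\[
\big|\delta^{-1}\Im f(x+i\delta u)-\langle\nabla f(x),u\rangle\big|\le M\delta^2.
\]
\end{lemma}
\begin{proof}
Let $h(t)=\Im f(x+itu)$. By the chain rule, $h^{(j)}(0)=\Im\big(i^jD^jf(x)[u,\dots,u]\big)$, and $D^jf(x)$ is real. Hence $h(0)=h''(0)=0$ and $h'(0)=\langle\nabla f(x),u\rangle$. Taylor's theorem gives $|h(\delta)-\delta h'(0)|\le M\delta^3$.
\end{proof}

The rescaled answer $y_k=\delta_k^{-1}\big(\Im f(x_k+i\delta_ku_k)+\xi_k\big)$ of the oracle therefore satisfies
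\begin{equation}\label{eq:y}
y_k=p_k+\rho_k+\xi_k/\delta_k,\qquad p_k=\langle\nabla f(x_k),u_k\rangle,\qquad|\rho_k|\le M\delta_k^2.
\end{equation}
The law of the unit vector $u_k$ is invariant under sign changes and permutations of the coordinates, so
\begin{equation}\label{eq:iso}
\E[u_k]=0,\qquad n\,\E[\langle a,u_k\rangle\langle b,u_k\rangle]=\langle a,b\rangle\quad\forall a,b\in\R^n.
\end{equation}

\section{Strongly convex optimization}\label{sec:opt}

Given a point $x_1\in\X$ and stepsizes $\mu_k>0$, \cite[Algorithm~1]{Jon22} is the iteration
\begin{equation}\label{eq:alg}
x_{k+1}=\Pi_\X(x_k-\mu_k\,n\,y_k\,u_k).
\end{equation}

\subsection{A single step}
All upper bounds below follow from the next inequality.

\begin{lemma}[One-step inequality]\label{lem:one}
Fix $x\in\X$ and set $r_k=\E\|x_k-x\|^2$. Suppose that $M<\infty$ and that $x_k$ and $\nabla f(x_k)$ are square-integrable, all of which holds when $\X$ is compact. Then
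\begin{equation}\label{eq:one}
\E[f(x_k)-f(x)]\le\frac{r_k-r_{k+1}}{2\mu_k}-\frac{\tau}{4}r_k+\frac{n}{\tau}M^2\delta_k^4+\frac{n^2\mu_k}{2}\E[y_k^2].
\end{equation}
\end{lemma}
\begin{proof}
Let $d=\langle x_k-x,u_k\rangle$. Since $u_k$ is independent of $(x_k,\xi_k)$, \eqref{eq:iso} gives
\[
\E[\xi_kd]=0,\qquad n\E[d^2]=r_k,\qquad n\E[p_kd]=\E\langle\nabla f(x_k),x_k-x\rangle.
\]
Strong convexity \eqref{eq:sc} and the non-expansiveness of $\Pi_\X$ now yield, respectively,
\begin{align*}
\E[f(x_k)-f(x)]+\tfrac{\tau}{4}r_k&\le n\,\E\big[p_kd-\tfrac{\tau}{4}d^2\big],\\
\tfrac{1}{2\mu_k}(r_{k+1}-r_k)-\tfrac{n^2\mu_k}{2}\E[y_k^2]&\le-n\,\E[y_kd]=-n\,\E[p_kd+\rho_kd].
\end{align*}
Add the two lines. The term $p_kd$ cancels, and what remains inside the expectation on the right is
\[
-\rho_kd-\tfrac{\tau}{4}d^2=\tfrac1\tau\rho_k^2-\tfrac1\tau\big(\rho_k+\tfrac{\tau}{2}d\big)^2\le\tfrac1\tau M^2\delta_k^4.\qedhere
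\]
\end{proof}

\subsection{Rates for general objectives}
We begin with the main theorem.

\begin{theorem}[Constrained rate, cf.~{\cite[Theorem~4.1]{Jon22}}]\label{thm:main}
Let $\X$ be compact and set $G=\max_{x\in\X}\|\nabla f(x)\|$. Run \eqref{eq:alg} with $\mu_k=2/(\tau k)$ and $\delta_k=\delta k^{-1/6}$. Then, for every $K\ge1$, the average $\bar x_K=K^{-1}\sum_{k=1}^Kx_k$ satisfies
\begin{equation}\label{eq:main}
\E[f(\bar x_K)-f(x^\star)]\le\frac{3n}{\tau}\Big(\frac{3n\sigma_\xi}{\delta^2}+M^2\delta^4\Big)K^{-2/3}+\frac{3n}{\tau}\big(G^2+nM^2\delta^4\big)\frac{1+\log K}{K}.
\end{equation}
\end{theorem}
\begin{proof}
By \eqref{eq:y} and \eqref{eq:iso}, $\E[y_k^2]\le3(G^2/n+M^2\delta_k^4+\sigma_\xi/\delta_k^2)$. For $\mu_k=2/(\tau k)$, the first two terms on the right of \eqref{eq:one} equal $\frac\tau4\big((k-1)r_k-kr_{k+1}\big)$, and these sum to $-\frac\tau4Kr_{K+1}\le0$. Hence, for every $x\in\X$,
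\begin{equation}\label{eq:sum}
\sum_{k=1}^K\E[f(x_k)-f(x)]\le\frac n\tau\sum_{k=1}^K\Big(\frac{3n\sigma_\xi}{k\delta_k^2}+M^2\delta_k^4+\frac{3(G^2+nM^2\delta_k^4)}{k}\Big).
\end{equation}
For $\delta_k=\delta k^{-1/6}$, the first two summands are multiples of $k^{-2/3}$, and in the third we use $\delta_k\le\delta$. Take $x=x^\star$ and divide by $K$. The claim follows from $\sum_{k\le K}k^{-2/3}\le3K^{1/3}$, from $\sum_{k\le K}k^{-1}\le1+\log K$ and from the convexity of $f$.
\end{proof}

\begin{remark}[Comparison with the original statement]\label{rem:printed}
The rate in \cite[Theorem~4.1]{Jon22} is printed as $\widetilde O(n^2\tau^{-1}\delta^{-1/3}\sigma_\xi K^{-2/3})$, with the derivative bounds of $f$ hidden in the constant. Since $1+\log K\le3K^{1/3}$, \eqref{eq:main} implies this for any fixed $\delta$ and $\sigma_\xi>0$, without a logarithmic factor. We need no separate Lipschitz assumption on the Hessian.

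The exponent $-1/3$ comes from a slip in a substitution. The proof in \cite{Jon22} works with $\delta_k=(\alpha\sigma_\xi/k)^{1/6}$ for some $\alpha\in(0,1)$. Its last line writes $\delta$ for $\alpha\sigma_\xi$, which is in fact $\delta^6$. For that sequence, the first term of \eqref{eq:main} is at most
\[
3(3+M^2)\,\frac{n^2}{\tau}\,(\alpha\sigma_\xi)^{-1/3}\sigma_\xi\,K^{-2/3},
\]
which is exactly the dependence derived there. With $\delta$ defined by $\delta_k=\delta k^{-1/6}$, the correct factor is $\delta^{-2}$. Proposition~\ref{prop:low} shows that it cannot be improved.
\end{remark}

Without constraints the gradient is unbounded, and \cite{APT20,Jon22} control a geometric growth of $r_k$ during an initial phase of short steps. We avoid this by charging the gradient to the optimality gap, a familiar device for smooth objectives, see \textit{e.g.}~\cite{GG23}. We assume $M<\infty$. The proof in \cite{Jon22} tacitly uses such a uniform bound, and Example~\ref{ex:M} shows that the result is false without one.

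\begin{theorem}[Unconstrained rates, cf.~{\cite[Theorems~4.3 and~4.8]{Jon22}}]\label{thm:unc}
Let $\X=\D=\R^n$, let $\nabla f$ be $L$-Lipschitz and let $M<\infty$. Take integers $K_0\ge\lfloor4nL/\tau\rfloor$ and $K\ge2K_0$. Run \eqref{eq:alg} with $\mu_k=1/(\tau K)$ and $\delta_k=\delta_K$ for $k\le K_0$, and with $\mu_k=2/(\tau k)$ for $k>K_0$. Then the average $\bar x_{K_0,K}$ of $x_{K_0+1},\dots,x_K$ satisfies
\[
\E[f(\bar x_{K_0,K})-f(x^\star)]\le\frac{2\tau K_0}{K}\|x_1-x^\star\|^2+\frac{24n^2}{\tau}\,R_K,
\]
where
\begin{enumerate}
\item[(i)] $R_K=(6\sigma_\xi/\delta^2+7M^2\delta^4)K^{-2/3}$ if $\delta_k=\delta k^{-1/6}$ for $k>K_0$;
\item[(ii)] $R_K=2\sigma_\xi\delta^{-2}(1+\log K)/K$ if $f$ is quadratic and $\delta_k=\delta$.
\end{enumerate}
\end{theorem}
\begin{proof}
We have $|y_k|\le L\|x_k-x^\star\|+M\delta_k^2+|\xi_k|/\delta_k$. By induction, $x_k$ and $\nabla f(x_k)$ are square-integrable, so Lemma~\ref{lem:one} applies with $x=x^\star$. Set $\Delta_k=\E[f(x_k)-f(x^\star)]\ge0$.

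The inequality $f(x^\star)\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$ and \eqref{eq:iso} give $n\E[p_k^2]\le2L\Delta_k$. By the Cauchy--Schwarz inequality, $y_k^2\le\frac32p_k^2+6\rho_k^2+6\xi_k^2/\delta_k^2$. Every stepsize is at most $2/(\tau(K_0+1))\le1/(2nL)$, so $p_k$ contributes at most $\frac34\Delta_k$ to the right of \eqref{eq:one}. Thus
\[
\frac{\Delta_k}{4}\le\frac{r_k-r_{k+1}}{2\mu_k}-\frac\tau4r_k+\varepsilon_k,\qquad
\varepsilon_k=\frac n\tau M^2\delta_k^4+3n^2\mu_k\Big(M^2\delta_k^4+\frac{\sigma_\xi}{\delta_k^2}\Big).
\]
For $k\le K_0$ this implies $r_{k+1}\le r_k+2\varepsilon_k/(\tau K)$, and for $k>K_0$ it telescopes as before. Therefore
\[
\frac14\sum_{k=K_0+1}^K\Delta_k\le\frac{\tau K_0}{4}r_{K_0+1}+\sum_{k=K_0+1}^K\varepsilon_k\le\frac{\tau K_0}{4}r_1+\sum_{k=1}^K\varepsilon_k.
\]
For $k>K_0$, the number $\tau\varepsilon_k/n^2$ is at most $(6\sigma_\xi/\delta^2+7M^2\delta^4)k^{-2/3}$ in case (i), and at most $6\sigma_\xi/(\delta^2k)$ in case (ii). The same bounds hold for $k\le K_0$, where $\varepsilon_k\le\varepsilon_K$. In both cases $\sum_{k\le K}\varepsilon_k\le3n^2KR_K/\tau$. Divide by $(K-K_0)/4\ge K/8$ and use convexity.
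\end{proof}

Since $L\ge\tau$, the choices $K_0=\lfloor8n^2L^2/\tau^2\rfloor$ and $K_0=\lfloor4nL^2/\tau^2\rfloor$ of \cite{Jon22} are admissible, and they give the two rates stated there. The smallest admissible $K_0$ reduces the first term to at most $8nL\|x_1-x^\star\|^2/K$.

\subsection{Quadratic objectives and optimality}
For quadratic functions the remainder $\rho_k$ vanishes, so $\delta_k$ can be kept constant.

\begin{corollary}[Quadratic and online rates, cf.~{\cite[Theorems~4.6 and~4.9]{Jon22}}]
Let $\X$ be compact, and let $f_1,\dots,f_K$ be fixed $\tau$-strongly convex quadratic functions with $\|\nabla f_k\|\le G$ on $\X$. Run \eqref{eq:alg} with $\mu_k=2/(\tau k)$ and $\delta_k=\delta$, querying $f_k$ at step $k$. Then, for all $x\in\X$,
\[
\frac1K\sum_{k=1}^K\E[f_k(x_k)-f_k(x)]\le\frac{3n}{\tau}\Big(G^2+\frac{n\sigma_\xi}{\delta^2}\Big)\frac{1+\log K}{K}.
\]
If all $f_k$ equal $f$, the same bound holds for $\E[f(\bar x_K)-f(x^\star)]$.
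\end{corollary}
\begin{proof}
Lemma~\ref{lem:one} concerns one step only, so \eqref{eq:sum} holds with $f_k$ in its $k$th term and with $M=0$. The last claim follows by convexity.
\end{proof}

It remains to check that the noise terms have the right size. We use the standard proof of the van Trees inequality \cite{GL95}, in place of the testing argument that \cite{Jon22} adapts from \cite{Sha13}.

\begin{proposition}[Lower bound, cf.~{\cite[Theorem~4.5]{Jon22}}]\label{prop:low}
Let $b>0$, let $f_z(x)=\frac\tau2\sum_{j=1}^n(x^{(j)}-z^{(j)})^2$ for $z\in[-b,b]^n$, and let the $\xi_k$ be independent centered Gaussians of variance $\sigma_\xi>0$. Consider any randomized method that chooses $x_k\in\R^n$ and $u_k\in\Sph$ adaptively, observes $v_k=\Im f_z(x_k+i\delta_ku_k)+\xi_k$ for $k\le K$, and returns $\widehat x$. Then
\[
\sup_{z\in[-b,b]^n}\E[f_z(\widehat x)-f_z(z)]\ge\frac{\tau n^2}{2J},\qquad J=\frac{n\pi^2}{b^2}+\frac{\tau^2}{\sigma_\xi}\sum_{k=1}^K\delta_k^2.
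\]
\end{proposition}
\begin{proof}
Draw $z$ from the density $\lambda(z)=\prod_jb^{-1}\cos^2(\pi z^{(j)}/(2b))$ on the cube. It suffices to show that $\E\|\widehat x-z\|^2\ge n^2/J$. We may fix the random seed of the method and assume that this expectation is finite. Since $v_k=\tau\delta_k\langle x_k-z,u_k\rangle+\xi_k$, the joint density $q$ of $(z,v_1,\dots,v_K)$ satisfies
\[
S:=\nabla_z\log q=\nabla\log\lambda(z)-\frac{\tau}{\sigma_\xi}\sum_{k=1}^K\delta_k\xi_ku_k.
\]
The summands are orthogonal in $L^2$, because $\xi_k$ is centered and independent of $(z,\xi_1,\dots,\xi_{k-1})$, which determines $u_1,\dots,u_k$. As $\E\|\nabla\log\lambda(z)\|^2=n\pi^2/b^2$, we get $\E\|S\|^2=J$. The density $\lambda$ vanishes on the boundary of the cube, so integration by parts in $z$ gives $\E\langle\widehat x-z,S\rangle=n$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

For $\delta_k=\delta$ and $b\to\infty$ the bound tends to $n^2\sigma_\xi/(2\tau\delta^2K)$, which gives \cite[Theorem~4.5]{Jon22}. For $\delta_k=\delta k^{-1/6}$ we have $\sum_{k\le K}\delta_k^2\le\frac32\delta^2K^{2/3}$. On $\X=[-b,b]^n$, the worst-case error is then at least
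\[
(1-o(1))\,\frac{n^2\sigma_\xi}{3\tau\delta^2}\,K^{-2/3}\qquad(K\to\infty),
\]
so the noise term of \eqref{eq:main} is sharp up to an absolute constant. Moreover, for $\delta=K^{-1/3}$ the lower bound stays away from zero, while $\delta^{-1/3}K^{-2/3}=K^{-5/9}$. A rate with the factor $\delta^{-1/3}$ therefore cannot hold uniformly in $\delta$ on this family, even with logarithmic factors.

\section{Discussion}\label{sec:disc}
The upper bounds use the law of the direction only through $\|u_k\|=1$ and \eqref{eq:iso}. They remain valid, with the same constants, if $u_k$ is a uniformly chosen signed coordinate vector. In that case only one input of $f$ is complex at each step. The independence of noise and direction is used only to obtain $\E[\xi_kd]=0$ in Lemma~\ref{lem:one}. The noise may therefore depend on the query, provided that $\E[\xi_k\mid x_k,u_k]=0$ and that $u_k$ is independent of $x_k$. We have not revisited the nonconvex result of \cite{Jon22} or its scheme for estimating $\tau$.

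\appendix
\section{Growth off the real axis}
Lipschitz bounds on $\R^n$ do not control the holomorphic extension, and they cannot replace the condition $M<\infty$ in Theorem~\ref{thm:unc}.

\begin{example}[Infinite expected error]\label{ex:M}
Let $n=1$ and $f(x)=x^2+\epsilon w(x)$ with $w(x)=e^{-x^2}\cos(x^4)$. The function $w$ is entire, and each of its derivatives is bounded on $\R$. For small $\epsilon>0$, $f$ is thus strongly convex with Lipschitz gradient and Hessian. Writing the cosine in terms of exponentials gives, for fixed $t>0$,
\[
\Im w(x+it)=\tfrac12e^{4tx^3-x^2-4t^3x+t^2}\sin P(x)+o(1)\qquad(x\to+\infty),
\]
where $P$ is a real polynomial of degree four. This function is not square-integrable under any non-degenerate Gaussian law.

Run the method of Theorem~\ref{thm:unc}~(i) with independent Gaussian noise. Condition on all directions and on all noise variables except $\xi_{K-2}$. Then $x_1,\dots,x_{K-2}$ are fixed and $x_{K-1}$ is a non-degenerate Gaussian. The average $\bar x_{K_0,K}$ is an affine function of $x_{K-1}$ plus a non-zero multiple of $\Im w(x_{K-1}+i\delta_{K-1})$. Its second moment is infinite, and by strong convexity so is $\E[f(\bar x_{K_0,K})-f(x^\star)]$.
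\end{example}

\end{document}
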